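# Every feasible payoff of a distance-seeking drift control problem is an equilibrium payoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** A person steers an $n$-dimensional Brownian motion with a drift bounded in Euclidean norm. The reward is a non-decreasing function, of polynomial growth, of the distance between the terminal state and the current state. For the usual first-order notion of equilibrium we show that the pre-commitment control of any initial point is an equilibrium. So is the worst control for that point, and every payoff in between is attained by a time-independent equilibrium. For $n\ge 2$ the proof uses the Runge–Lenz symmetry of the hydrogen atom. For $n=1$ and quadratic reward, which is an example of Lindensjö, we also show that exactly three equilibria are regular, and we find all time-independent equilibria.

**AMS MSC2020:** 93E20; 91A15; 60J60; 35K08.

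**Keywords:** Time-inconsistent stochastic control, Subgame perfect Nash equilibrium, Pre-commitment, Regular equilibrium, Folk theorem, Coulomb heat kernel.

## 1 Introduction

Consider the $\mathbb R^n$-valued process
$$dX^{\mathbf u}_s=\mathbf u(s,X^{\mathbf u}_s)\,ds+\sigma\,dW_s,\qquad |\mathbf u|\le a, \tag{1}$$
and a person who at time $t<T$ and state $x$ evaluates the control $\mathbf u$ by
$$J(t,x,\mathbf u):=\mathbb E_{t,x}\big[\Phi(|X^{\mathbf u}_T-x|)\big], \tag{2}$$
where $\Phi$ is non-decreasing. The reference point moves with the state, so the problem is time-inconsistent. One may maximize (2) for one fixed $(t,x)$, which is the pre-commitment approach. One may instead regard each $(t,x)$ as a player and look for a subgame perfect equilibrium, following Strotz [20] and, in continuous time, [5, 2].

Lindensjö [16] proves that regular equilibria solve the extended HJB system of [2]. His illustration is (1)–(2) with $n=1$ and $\Phi(d)=d^2$. He shows that $\mathbf u=0$ is an equilibrium, and remarks that the pre-commitment control runs away from $x$ at full speed. We ask which payoffs the equilibria of this problem can give, and how many equilibria the regularity assumption leaves out.

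The answer to the first question is that equilibrium places no restriction on the payoff. In every dimension, for every horizon and for every non-decreasing $\Phi$ of polynomial growth, all the controls
$$\mathbf u^{\lambda,b}(x):=a\,\frac{\lambda x+b}{|\lambda x+b|},\qquad (\lambda,b)\in S^n\subset\mathbb R\times\mathbb R^n, \tag{3}$$
are equilibria, where $0/|0|:=0$. These are the radial fields pointing away from or towards a centre $c=-b/\lambda$, together with the constant fields of length $a$. For each player the family contains the best and the worst of all controls, and it realizes every payoff in between. In the example of [16] we also answer the second question. The only regular equilibria are the constants $0$ and $\pm a$, and the time-independent equilibria are, up to null sets, $0$ and the controls (3).

Uniqueness theorems, under smoothness assumptions and for rewards depending on the initial time, are given in [25, 17]. Rewards depending on the initial state are treated by Possamaï and Rodriguez Polo [19], who characterize equilibria by a system of BSDEs and give conditions for its well-posedness. Multiple equilibria are known for infinite-horizon problems [13, 22, 5], for stopping problems [4] and for portfolio choice with rank-dependent utility [23]. We know of no earlier time-inconsistent diffusion control problem in which the equilibrium payoffs have been shown to exhaust the feasible ones. The statement resembles a folk theorem, but the horizon is finite and the equilibria are Markovian, so no punishments are involved.

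That radial controls are extremal for the player at the centre is due to Beneš [1] and Ikeda and Watanabe [11]. The difficulty lies with the other players, who measure distance from their own position. For $n\ge2$ we use that a radial drift of constant length is conjugate to the Coulomb potential. The Coulomb Green function depends on its arguments only through $|x|+|z|$ and $|x-z|$. This fact and its link to the Runge–Lenz vector are due to Hostler and Pratt [9] and Hostler [7, 8]. We prove the heat kernel version that we need and derive from it the key inequality, Proposition 3.3.

Section 2 sets up the problem. Section 3 proves the main result, Theorem 3.4. The example of [16] is studied in Section 3.1, and running rewards are added in Section 3.2.

### 1.1 Rewards covered

**Moments:** $\Phi(d)=d^{p}$ with $p>0$. Neither convexity nor concavity is needed.

**Thresholds:** $\Phi=1_{(R,\infty)}$. The person maximizes the probability of ending farther than $R$ from the current state.

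**Discounted rewards:** The distance may be rewarded continuously in time, with an arbitrary discount function and a bounded reward, see Section 3.2.

## 2 Problem formulation

Let $W$ be an $n$-dimensional Wiener process and let $T,a,\sigma>0$. Dividing the state by $\sigma$, we may and do assume that $\sigma=1$. We write $\tau=T-t$, and $\varphi_\tau$ for the $N(0,\tau)$ density on $\mathbb R$.

**Assumption 2.1.** $\Phi:[0,\infty)\to\mathbb R$ is non-decreasing and has at most polynomial growth.

**Definition 2.2.** The set $\mathbf U$ of admissible controls consists of all Borel functions $\mathbf u:[0,T]\times\mathbb R^n\to\{v\in\mathbb R^n:|v|\le a\}$.

We use the following standard facts, valid for every $\mathbf u\in\mathbf U$.

(a) Equation (1) has a pathwise unique strong solution, and it is strong Markov [21].

(b) The solution has a transition density $p$, which is $C^1$ in the initial state. Over a time span $s\le T$ it satisfies $|\nabla_x^jp|\le Cs^{-(n+j)/2}e^{-|x-z|^2/(Cs)}$ for $j=0,1$, see [18].

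(c) If $\phi$ is Borel with polynomial growth, then $f(t,x)=\mathbb E_{t,x}[\phi(X_T^{\mathbf u})]$ lies in $W^{1,2}_{p,\rm loc}([0,T)\times\mathbb R^n)$ for all $p<\infty$. Its gradient is continuous, and $f_t+\frac12\Delta f+\mathbf u\cdot\nabla f=0$ a.e. Itô's formula applies to such functions along the solution of (1) for any control. See [14, 15].

By (b), changing a control on a Lebesgue null set does not change any payoff. The next definition is that of [2, 16].

**Definition 2.3 (Equilibrium).** Given $(t,x)$ and $\mathbf u,\hat{\mathbf u}\in\mathbf U$, let $\mathbf u_h$ equal $\mathbf u$ on $[t,t+h)\times\mathbb R^n$ and $\hat{\mathbf u}$ afterwards. We call $\hat{\mathbf u}$ an *equilibrium* if
$$\liminf_{h\searrow0}\frac{J(t,x,\hat{\mathbf u})-J(t,x,\mathbf u_h)}{h}\ge0\quad\text{for all }\mathbf u\in\mathbf U \tag{4}$$
holds at every $(t,x)\in[0,T)\times\mathbb R^n$.

To a candidate $\hat{\mathbf u}$ we associate
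$$f^y(t,x):=\mathbb E_{t,x}\big[\Phi(|X_T^{\hat{\mathbf u}}-y|)\big],\qquad w(t,x):=\nabla f^y(t,x)\big|_{y=x}.$$
The Markov property and Itô's formula give, for $t+h<T$,
$$J(t,x,\mathbf u_h)-J(t,x,\hat{\mathbf u})=\mathbb E_{t,x}\int_t^{t+h}\big((\mathbf u-\hat{\mathbf u})\cdot\nabla f^x\big)(s,X_s^{\mathbf u})\,ds. \tag{5}$$

**Lemma 2.4.** If $w(t,x)=0$, then (4) holds at $(t,x)$. Suppose that $\hat{\mathbf u}$ is continuous at $(t,x)$, or that it is time-independent and $x$ is a Lebesgue point of it. Then (4) holds at $(t,x)$ if and only if
$$\hat{\mathbf u}(t,x)\cdot w(t,x)=a|w(t,x)|. \tag{6}$$

*Proof.* The gradient $\nabla f^x$ is continuous and has polynomial growth. We may therefore replace it by $w(t,x)$ in (5) at a cost $o(h)$, which proves the first claim. Under either additional assumption, (b) lets us also replace $\hat{\mathbf u}(s,X^{\mathbf u}_s)$ by $\hat{\mathbf u}(t,x)$. The lower limit in (4) is then at least $\hat{\mathbf u}(t,x)\cdot w(t,x)-a|w(t,x)|$, with equality for a suitable constant $\mathbf u$. $\square$

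## 3 The main result

Let $\nu_x:=x/|x|$ and $\nu_0:=0$. For $\theta\in\mathbb R$, let $P_\tau$ and $p_\tau(x,z)$ be the semigroup and transition density of the diffusion with generator
$$\mathcal L=\tfrac12\Delta+\theta\,\nu_x\cdot\nabla .$$
We need two lemmas and a proposition about this diffusion.

**Lemma 3.1.** (i) $P_\tau[\Phi(|\cdot|)](x)$ is a non-decreasing function of $|x|$.

(ii) If $|z|=|z^*|$ and $|x-z|<|x-z^*|$, then $p_\tau(x,z)>p_\tau(x,z^*)$.

*Proof.* (i) By rotational invariance, the modulus of the diffusion is a continuous strong Markov process. Two copies of it that are made to coalesce when they meet remain ordered.

(ii) The hyperplane bisecting $z$ and $z^*$ contains the origin, so reflection in it preserves $\mathcal L$. The points $x$ and $z$ lie on the same side of it. By the reflection principle, $p_\tau(x,z)-p_\tau(x,z^*)$ is the density of the diffusion killed on the hyperplane. This is positive by the strong maximum principle. $\square$

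For $n\ge2$, put $\gamma:=(n-1)/2$ and
$$r=|x|,\quad \rho=|z|,\quad q=|x-z|^2,\quad \alpha=(r+\rho)^2-q,\quad \beta=q-(r-\rho)^2 .$$
Thus $\alpha=2(r\rho+x\cdot z)$ and $\beta=2(r\rho-x\cdot z)$. For $x,z\neq0$, the triple $(r,\rho,q)$ ranges over $\mathcal D:=\{r,\rho>0,\ \alpha,\beta\ge0\}$.

**Lemma 3.2.** Let $n\ge2$, $\theta\ne0$ and $0<\tau\le T$. Then $k:=e^{\theta(r-\rho)}p_\tau(x,z)$ is a smooth function of $(r,\rho,q)\in\mathcal D$. With $\eta:=\theta k-k_\rho$, we have in the interior of $\mathcal D$
$$k_r=k_\rho,\qquad \alpha\,k_{\rho q}=-\gamma\eta,\qquad 0<\eta/\theta\le k. \tag{7}$$

*Proof.* *Step 1: smoothness.* On $O:=\mathbb R^n\setminus\{0\}$ we have
$$e^{\theta|z|}\mathcal L\,e^{-\theta|z|}=\mathcal H:=\tfrac12\Delta-\frac{\theta\gamma}{|z|}-\frac{\theta^2}{2}.$$
The Kolmogorov equations read $\partial_\tau k=\mathcal H^{(x)}k=\mathcal H^{(z)}k$, in the sense of distributions. Their average is a parabolic equation in $(x,z)$, so $k$ is smooth on $O\times O$. By orthogonal invariance, $k$ is a smooth function of $r$, $\rho$ and the angle $\vartheta$ between $x$ and $z$, even and $2\pi$-periodic in $\vartheta$. By Whitney's theorem on even functions [24], it is smooth in $(r,\rho,\cos\vartheta)$. Hence it is smooth on $\mathcal D$, including the boundary parts $\alpha=0$ and $\beta=0$.

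*Step 2: the Runge–Lenz vector.* Let $\mathcal E=z\cdot\nabla$ and
$$K_i^0=z_i\Delta-(\mathcal E+\gamma)\partial_i,\qquad K_i=K_i^0-\theta\gamma\,z_i/\rho .$$
With $L_{ij}=z_i\partial_j-z_j\partial_i$ we have $K^0_i=\frac12\sum_j(L_{ij}\partial_j+\partial_jL_{ij})$. So $K_i^0$ is formally self-adjoint and commutes with $\Delta$. Moreover,
$$[K_i^0,\rho^{-1}]=\rho^{-1}\partial_i-z_i\rho^{-3}(\mathcal E+\gamma)=\tfrac12[\Delta,z_i/\rho].$$
Hence $K_i$ commutes with $\mathcal H$ on $O$. Equivalently,
$$\tilde K_i:=e^{-\theta\rho}K_ie^{\theta\rho}=K_i^0+\theta\big(\rho^{-1}z_i\mathcal E-\rho\,\partial_i\big)$$
commutes with $\mathcal L$ on $O$.

We show that $\tilde K_i$ also commutes with $P_\tau$. Let $\phi\in C_c^\infty(O)$ and $v(\tau,\cdot)=P_\tau\phi$. Then $v$ is smooth on $[0,T]\times O$. By (b) and the identity $P_\tau\phi=\phi+\int_0^\tau P_s\mathcal L\phi\,ds$, the gradient of $v$ is bounded. The same is true of $\mathcal Lv=P_\tau\mathcal L\phi$, since $\mathcal L\phi\in C_c^\infty(O)$. Differentiating gives $\mathcal L\partial_jv=O(1+1/|x|)$. The interior elliptic gradient estimate on balls of radius $\frac12\min(|x|,1)$ then gives $D^2v=O(1+1/|x|)$, uniformly in $\tau$.

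It follows that $\tilde K_iv=O(1+|x|)$. This function solves $(\partial_\tau-\mathcal L)\tilde K_iv=0$ on $O$. By Girsanov's theorem, the diffusion started in $O$ never hits the origin. Itô's formula therefore gives $\tilde K_iP_\tau\phi=P_\tau\tilde K_i\phi$ on $O$. Since $K_i$ is formally self-adjoint, this says that
$$K^{(x)}k=K^{(z)}k\quad\text{on }O\times O, \tag{8}$$
where $K=(K_1,\dots,K_n)$.

*Step 3: proof of (7).* From $\nabla_zk=k_\rho\nu_z+2k_q(z-x)$ we get
$$\begin{aligned}
\mathcal E\nabla_zk&=(\mathcal Ek_\rho)\nu_z+2k_qz+2(\mathcal Ek_q)(z-x),\\
\Delta_zk&=\rho^{-1}(\mathcal E+2\gamma)k_\rho+2nk_q+2(z-x)\cdot\nabla_zk_q .
\end{aligned}$$
Therefore
$$K^{(z)}k=\Big[\frac\gamma\rho(k_\rho-\theta k)+2\gamma k_q-2x\cdot\nabla_zk_q\Big]z+\big[2\gamma k_q+2z\cdot\nabla_zk_q\big]x .$$
The formula for $K^{(x)}k$ is obtained by interchanging $(x,r)$ and $(z,\rho)$. In the interior of $\mathcal D$ the vectors $x$ and $z$ are linearly independent, so we may compare coefficients in (8). Since $(\nabla_x+\nabla_z)q=0$, this gives
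$$\begin{aligned}
\gamma(k_\rho-\theta k)&=2\big(r\rho\,k_{rq}+(x\cdot z)\,k_{\rho q}\big),\\
\gamma(k_r-\theta k)&=2\big(r\rho\,k_{\rho q}+(x\cdot z)\,k_{rq}\big).
\end{aligned} \tag{9}$$
Subtracting, we see that $\kappa:=k_r-k_\rho$ satisfies $\gamma\kappa+\beta\kappa_q=0$. Thus $\beta^\gamma\kappa$ does not depend on $q$. It vanishes at $\beta=0$, so $\kappa=0$. Either line of (9) now gives the second identity in (7).

That identity can be written as $(\alpha^\gamma k_\rho)_q=-\theta\gamma\,\alpha^{\gamma-1}k$. Integrating from $q$ to $(r+\rho)^2$, where $\alpha=0$, we obtain
$$\frac{k_\rho(r,\rho,q)}{\theta}=\frac{\gamma}{\alpha^\gamma}\int_q^{(r+\rho)^2}\big((r+\rho)^2-q'\big)^{\gamma-1}k(r,\rho,q')\,dq'.$$
The right side is an average of $k(r,\rho,q')$ over $q'>q$. By Lemma 3.1(ii), $k$ is strictly decreasing in $q$. Hence $0\le k_\rho/\theta<k$, which is the last claim in (7). $\square$

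**Proposition 3.3.** Let $n\ge1$, $\theta\neq0$, $0<\tau\le T$ and $x\ne0$. Define
$$N(R):=\int_{|z-x|\le R}\nu_x\cdot\nabla_xp_\tau(x,z)\,dz .$$
Then $\theta N(R)<0$ for every $R>0$.

*Proof.* *The case $n\ge2$.* Fix $x$ and let $\Pi:=\alpha\beta$. Then $\Pi/(4r^2)$ is the squared distance from $z$ to the line $\mathbb Rx$, and
$$\Pi_q=\alpha-\beta,\qquad \Pi_\rho=4\rho(r^2-\rho^2+q),\qquad \alpha+\beta=4r\rho .$$
For integrands that depend only on $(\rho,q)$, cylindrical coordinates give
$$dz=\omega\,(2r)^{2-n}\,\Pi^{\gamma-1}\rho\,d\rho\,dq,$$
where $\omega$ is the measure of $S^{n-2}$. Since $k_r=k_\rho$,
$$\nu_x\cdot\nabla_xp_\tau=e^{\theta(\rho-r)}\Big(-\eta+\frac{r^2-\rho^2+q}{r}\,k_q\Big).$$
By (7), $\Pi k_{\rho q}=-\gamma\beta\eta$. Hence
$$\begin{aligned}
&\partial_\rho\big[e^{\theta(\rho-r)}\Pi^\gamma k_q\big]-\partial_q\big[e^{\theta(\rho-r)}\Pi^\gamma\eta\big]\\
&\quad=e^{\theta(\rho-r)}\big[(\Pi^\gamma)_\rho k_q+2\Pi^\gamma k_{\rho q}-\gamma\Pi^{\gamma-1}(\alpha-\beta)\eta\big]\\
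&\quad=e^{\theta(\rho-r)}\big[(\Pi^\gamma)_\rho k_q-4\gamma r\rho\,\Pi^{\gamma-1}\eta\big]\\
&\quad=4\gamma r\,\Pi^{\gamma-1}\rho\;\nu_x\cdot\nabla_xp_\tau .
\end{aligned} \tag{10}$$
We claim that
$$N(R)=-\frac{\omega}{2\gamma(2r)^{n-1}}\int_{|R-r|}^{R+r}e^{\theta(\rho-r)}\big(\Pi^\gamma\eta\big)\big|_{q=R^2}\,d\rho. \tag{11}$$
Let $[q_1,q_2]$ contain neither $0$ nor $r^2$, and integrate (10) over the set $\{q_1\le q\le q_2,\ \alpha,\beta\ge0\}$ in the $(\rho,q)$-plane. This set is compact and avoids $\rho=0$. The function $\Pi^{\gamma-1}$ is integrable on it, and $\Pi$ vanishes on its lateral boundary. So the $\partial_\rho$ term integrates to zero, and the $\partial_q$ term contributes only at $q_1$ and $q_2$.

Consequently, the difference between the two sides of (11) is constant on $(0,r)$ and on $(r,\infty)$. Both sides are continuous in $R$ and tend to $0$ as $R\searrow0$; for the right side use $|\eta|\le|\theta|k$ and (b). This proves (11), and $\theta N(R)<0$ follows from $\theta\eta>0$.

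*The case $n=1$.* By symmetry let $x=r>0$, and write $\varphi=\varphi_\tau$. For a Brownian motion $B$ started at $r$, with local time $L$ at zero, we have $\mathbb P(B_\tau\in dz,\,L_\tau>\ell)=\varphi(r+|z|+\ell)\,dz$. The formulas of Girsanov and Tanaka therefore give (cf. [12, Sec. 6.5])
$$p_\tau(r,z)=e^{\theta(|z|-r)-\theta^2\tau/2}\Big[\varphi(r-z)-\theta\int_0^\infty e^{-\theta\ell}\varphi(r+|z|+\ell)\,d\ell\Big].$$
Differentiating and integrating by parts in $\ell$,
$$\partial_rp_\tau(r,z)=e^{\theta(|z|-r)-\theta^2\tau/2}\big[\varphi'(r-z)+\theta\varphi(r+|z|)-\theta\varphi(r-z)\big].$$
It follows that
$$N(R)=-\theta e^{-\theta^2\tau/2}\int_{|R-r|}^{R+r}e^{\theta(\rho-r)}\big[\varphi(R)-\varphi(r+\rho)\big]\,d\rho .$$
Indeed, both sides vanish at $R=0$ and have derivative $\partial_rp_\tau(r,r+R)+\partial_rp_\tau(r,r-R)$ for $R\ne r$. The integrand is positive because $r+\rho>R$. $\square$

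We can now prove the main result.

**Theorem 3.4.** Let $n\ge1$ and let Assumption 2.1 hold.

(i) Every control $\mathbf u^{\lambda,b}$ in (3) is an equilibrium.

(ii) For each $(t,x)$ with $t<T$, the equilibrium $z\mapsto a\nu_{z-x}$ maximizes $J(t,x,\cdot)$ over $\mathbf U$, and the equilibrium $z\mapsto-a\nu_{z-x}$ minimizes it.

(iii) For each $(t,x)$ with $t<T$,
$$\{J(t,x,\mathbf u^{\lambda,b}):(\lambda,b)\in S^n\}=\{J(t,x,\mathbf u):\mathbf u\in\mathbf U\}.$$

*Proof.* (i) If $\lambda=0$, then $f^y(t,x)=\mathbb E[\Phi(|x-y+a\tau b+W_\tau|)]$. By Lemma 3.1(i) with $\theta=0$, the vector $w$ is a non-negative multiple of $b$. So (6) holds.

If $\lambda\ne0$, we may translate so that $\hat{\mathbf u}(x)=\theta\nu_x$ with $\theta=\pm a$. By (b),
$$w(t,x)=\int\Phi(|z-x|)\,\nabla_xp_\tau(x,z)\,dz .$$
Orthogonal invariance shows that $w(t,0)=0$ and that $w(t,x)$ is parallel to $x$. For all but countably many $d>0$ we have $\Phi(d)=\Phi(0+)+\int_{(0,d)}d\Phi(R)$. Also, $\int\nabla_xp_\tau\,dz=0$. Fubini's theorem and Proposition 3.3 give, for $x\ne0$,
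$$\hat{\mathbf u}(x)\cdot w(t,x)=-\int_{(0,\infty)}\theta N(R)\,d\Phi(R)\ge0. \tag{12}$$
Hence (6) holds at every $x\neq0$, where $\hat{\mathbf u}$ is continuous. Lemma 2.4 gives (4) at these points and at $x=0$.

(ii) This is the result of [1, 11], and we recall the short argument. Let $\hat{\mathbf u}(z)=\theta\nu_{z-x}$. By Lemma 3.1(i), $\nabla f^x(s,z)$ is a non-negative multiple of $\nu_{z-x}$. The integrand in (5) is thus non-positive if $\theta=a$ and non-negative if $\theta=-a$.

Now let $h\nearrow T-t$. We have $|X_T^{\mathbf u_h}-X_T^{\mathbf u}|\le2a(T-t-h)$, the variable $X_T^{\mathbf u}$ has a density, and $\Phi$ has at most countably many jumps. Hence $J(t,x,\mathbf u_h)\to J(t,x,\mathbf u)$, and the claim follows.

(iii) By Girsanov's theorem, $J(t,x,\mathbf u^{\lambda,b})$ is the expectation of $\Phi(|W_\tau|)$ times the stochastic exponential of $\int\mathbf u^{\lambda,b}(x+W_s)\cdot dW_s$. When the parameters converge, the controls converge boundedly and almost everywhere. The exponentials then converge in probability, and they are bounded in every $L^p$. So the payoff is a continuous function on the connected set $S^n$. By (ii), its range contains the maximum and the minimum of $J(t,x,\cdot)$. $\square$

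**Remark 3.5.** If $\Phi$ is not constant on $(0,\infty)$, the inequality (12) is strict. Every player away from the centre then has a unique best action, also in the inward equilibrium. The player at the centre of the inward equilibrium can gain by deviating, but the gain is $o(h)$. Theorem 3.4 thus concerns Definition 2.3, and we make no claim about the strong equilibria of [10, 6].

### 3.1 An example

Let $n=1$ and $\Phi(d)=d^2/2$. Up to a factor this is the example of [16]. An equilibrium is *regular* in the sense of [16] if $\hat{\mathbf u}$ is continuous, the functions $f^y$ and $\mathbb E_{t,x}[X_T^{\hat{\mathbf u}}]$ are $C^{1,2}$ on $[0,T)\times\mathbb R$, and certain integrability conditions hold. The integrability conditions are satisfied when $\hat{\mathbf u}$ is constant, and we do not otherwise use them.

In this section all functions are written in the variables $(\tau,x)$, and $u$ stands for $\hat{\mathbf u}$. Let
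$$g=\mathbb E_{t,x}[X_T^{u}],\qquad m=\tfrac12\mathbb E_{t,x}[(X_T^u)^2],\qquad \bar g=g-x .$$
Then $w=m_x-xg_x$. Both $g$ and $m$ solve $\partial_\tau=\frac12\partial_x^2+u\,\partial_x$. Differentiating these equations gives, in the sense of distributions,
$$w_\tau=\tfrac12w_{xx}+(uw)_x+S,\qquad S:=g_{xx}+ug_x=g_\tau+\tfrac12g_{xx}. \tag{13}$$
Since $\bar g=\mathbb E_{t,x}\int_t^T\hat{\mathbf u}(s,X_s)\,ds$, fact (b) gives the first two of the bounds
$$|\bar g|\le a\tau,\qquad|g_x-1|\le C\sqrt\tau,\qquad g_x\ge0. \tag{14}$$
The third holds because solutions of (1) do not cross.

**Theorem 3.6.** For $n=1$ and quadratic $\Phi$, the regular equilibria are exactly the constants $0$, $a$ and $-a$, as functions on $[0,T)\times\mathbb R$.

*Proof.* For a constant $u$ we have $w=u\tau$. So these three constants are equilibria by Lemma 2.4, and they are clearly regular.

Conversely, let $u$ be a regular equilibrium. We work on $(0,T)\times\mathbb R$, where $w$, $w_x$ and $S$ are continuous. By Lemma 2.4, $uw=a|w|$, and so $(uw)_x=uw_x$ a.e. Thus $w$ is a strong solution of
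$$w_\tau=\tfrac12w_{xx}+uw_x+S. \tag{15}$$
On the open set $\{|u|<a\}$ we have $w=0$ and hence $S=0$. Consequently, $u$ is locally constant and equal to $\pm a$ on the open set $\{S\ne0\}$.

*Step 1: $uS\ge0$.* By the symmetry $x\mapsto-x$, it suffices to show that $Y:=\max(-S,0)1_{\{u=a\}}$ vanishes. The function $Y$ is continuous. On $\{Y>0\}$ it is smooth and solves $Y_\tau=\frac12Y_{xx}+aY_x$. Put
$$\zeta=1/\cosh x,\qquad I(\tau)=\int Y^2\zeta\,dx,\qquad D(\tau)=\int Y_x^2\,\zeta\,dx .$$
By (14), both $\bar g$ and $\bar g_\tau-\frac12\bar g_{xx}=ug_x$ are bounded. Interior $L^2$ estimates therefore give $I\in L^1_{\rm loc}(0,T)$.

For $\varepsilon>0$, the function $Y_\varepsilon=(Y-\varepsilon)^+$ is locally Lipschitz and satisfies
$$\big(\partial_\tau-\tfrac12\partial_x^2-a\partial_x\big)Y_\varepsilon^2=-(\partial_xY_\varepsilon)^2 .$$
Test this against $\zeta$ times a cut-off, using $|\zeta'|,|\zeta''|\le\zeta$. Remove the cut-off, let $\varepsilon\searrow0$ and apply Gronwall's lemma. We find that $I$ is finite and that
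$$M(\tau):=I(\tau_0)+\int_\tau^{\tau_0}(D+I)\,ds\le CI(\tau),\qquad0<\tau<\tau_0<T .$$

On $\{Y>0\}$ we have $g_{xx}=-Y-ag_x\le-Y$. By (14) it follows that, for a.e. $\tau$,
$$I\le-\int Y\zeta\,g_{xx}\,dx=\int(Y\zeta)_x\,(g_x-1)\,dx\le C\sqrt\tau\,(D+I)^{1/2}.$$
Combining the last two displays gives $-M'\ge M^2/(C\tau)$. If $I(\tau_0)>0$, this integrates to $1/I(\tau_0)\ge C^{-1}\log(\tau_0/\tau)$ for all $\tau<\tau_0$, which is impossible. Hence $Y=0$.

*Step 2: the sign of $w$.* On the open set $\{u>-a\}$ we now have $w\ge0$ and $S\ge0$. On the open set $\{u<a\}$ we have $w\le0$ and $S\le0$. These two sets cover the strip. By (15) and the strong maximum principle, a zero of $w$ at $(\tau_0,x_0)$ forces $w=0$ on $(\tau_0-\varepsilon,\tau_0]\times(x_0-\varepsilon,x_0+\varepsilon)$ for some $\varepsilon>0$.

It follows that each $w(\tau,\cdot)$ is positive, negative or identically zero. It also follows that the open sets $\mathcal T_\pm=\{\tau:\pm w(\tau,\cdot)>0\}$ have no component with right endpoint less than $T$. So there is $\tau_*\in[0,T]$ such that $w=0$ for $\tau<\tau_*$, while $u$ equals one of the constants $\pm a$ for $\tau>\tau_*$.

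*Step 3: conclusion.* For $\tau<\tau_*$, (15) gives $S=0$, that is, $\bar g_\tau+\frac12\bar g_{xx}=0$. This is the heat equation with time reversed. Since $\bar g$ is bounded, $\varphi_\tau*\bar g(\tau,\cdot)=\bar g(0,\cdot)=0$. Taking Fourier transforms gives $\bar g=0$, and then $u=S=0$ for $\tau<\tau_*$. As $u$ is continuous, $\tau_*\in\{0,T\}$. $\square$

We now drop regularity and consider time-independent controls. The next lemma is a uniqueness result for an inverse problem. Its proof uses the classical passage from the heat equation to the wave equation, and it exploits non-vanishing initial data in the spirit of [3].

**Lemma 3.7.** Let $u\in\mathbf U$ be time-independent. If $w(\tau,c)=0$ for all $\tau\in(0,T]$, then $u(c+x)=-u(c-x)$ for a.e. $x$.

*Proof.* We may take $c=0$. Define $\psi$ on $\mathbb R^2$ by
$$\psi(s,x)=x+\int_0^s\big[(u\psi)(s-y,x+y)-(u\psi)(s-y,x-y)\big]\,dy,$$
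where $(u\psi)(s,x)=u(x)\psi(s,x)$. Picard iteration gives a continuous solution that is even in $s$. On the set $|s|+|x|\le\ell$ it satisfies
$$|\psi|\le\ell e^{2a|s|},\qquad\psi(\cdot,x)\text{ is Lipschitz with constant }2a\ell e^{2a\ell}. \tag{16}$$
The $C^1$ function
$$v(s,x)=\frac{x^2+s^2}{2}+\int_0^s\!\int_{x-y}^{x+y}(u\psi)(s-y,\xi)\,d\xi\,dy$$
satisfies $v_x=\psi$ and $v_{ss}=v_{xx}+2uv_x$. Hence $\int\varphi_\tau(s)v(s,x)\,ds$ solves the same Cauchy problem as $m$. It has quadratic growth, so by Itô's formula it equals $m$. Therefore
$$m_x(\tau,x)=\int\varphi_\tau(s)\,\psi(s,x)\,ds. \tag{17}$$
By assumption $m_x(\tau,0)=0$ for $\tau\le T$. Uniqueness of the Laplace transform in the variable $s^2$ gives $\psi(s,0)=0$ for all $s$.

Let $\mu(x)=u(x)+u(-x)$ and $\delta(s,x)=\psi(s,x)+\psi(s,-x)$. The function $d(s,x)=v(s,x)-v(s,-x)$ has zero Cauchy data on the line $x=0$. It satisfies $d_x=\delta$ and $d_{ss}-d_{xx}=2F$, where
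$$F(s,x)=u(x)\,\delta(s,x)-\mu(x)\,\psi(s,-x).$$
By d'Alembert's formula, with $x$ in the role of time,
$$\delta(s,x)=-\int_0^x\big[F(s+x-y,y)+F(s-x+y,y)\big]\,dy. \tag{18}$$

Fix $\ell>0$. For $0\le x<\ell$, let $\Lambda(x)$ be the Lipschitz constant of $\delta(\cdot,x)$ on $|s|\le\ell-x$. Below, $C$ denotes constants that stay bounded when $\ell$ is bounded. By (16), $F(\cdot,y)$ has Lipschitz constant at most $a\Lambda(y)+C\ell|\mu(y)|$ on $|s|\le\ell-y$. Hence (18) gives
$$\Lambda(x)\le2\int_0^x\big(a\Lambda+C\ell|\mu|\big)\,dy,$$
and Gronwall's lemma gives $\Lambda(x)\le C\ell\int_0^x|\mu|\,dy$.

Since $\delta(0,\cdot)=0$ and $F$ is even in $s$, (18) shows that $\int_0^xF(x-y,y)\,dy=0$ for all $x>0$. Take difference quotients of this identity at a Lebesgue point $x<\ell$ of $\mu$. As $F(0,x)=x\mu(x)$, we obtain
$$x|\mu(x)|\le\int_0^x\big(a\Lambda+C\ell|\mu|\big)\,dy\le C\ell\int_0^x|\mu|\,dy .$$
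The choice $\ell=2x$ gives $|\mu(x)|\le C\int_0^x|\mu|\,dy$ for a.e. $x$ in any bounded interval $(0,x_0)$. By Gronwall's lemma, $\mu=0$ a.e. $\square$

**Theorem 3.8.** For $n=1$ and quadratic $\Phi$, a time-independent control is an equilibrium if and only if it is a.e. equal to $0$, $a$, $-a$, $a\operatorname{sgn}(x-c)$ or $-a\operatorname{sgn}(x-c)$, for some $c\in\mathbb R$.

*Proof.* These controls are equilibria by Theorems 3.4 and 3.6.

Conversely, let $u$ be a time-independent equilibrium. By (14) and (17), $w$ is continuous on $[0,T]\times\mathbb R$. By Lemma 2.4, for a.e. $x$ we have $u(x)w(\tau,x)=a|w(\tau,x)|$ for all $\tau$. By continuity, there is no $x$ at which $w(\cdot,x)$ changes sign. Put
$$\bar w(x)=\int_0^Tw(\tau,x)\,d\tau,\qquad Z=\{\bar w=0\}=\{x:w(\cdot,x)\equiv0\}.$$
Then $u=a\operatorname{sgn}\bar w$ a.e. outside the closed set $Z$. By Lemma 3.7, $u$ is odd about each point of $Z$. The same is then true of $w$, so $Z$ is symmetric about each of its points.

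If $Z=\emptyset$, then $u=\pm a$ a.e. If $Z=\{c\}$, then $u=\pm a\operatorname{sgn}(x-c)$ a.e. If $Z=\mathbb R$, then $u=0$ at every Lebesgue point. In any other case $Z$ is unbounded in both directions and its complement has a bounded component. We show that this is impossible.

After a translation and possibly a reflection, the component is $(0,L)$, and on it $u=a$ a.e. and $w\ge0$. Since $u$ is odd about $0$ and $L$, the function $\bar g$ vanishes at these points. On $(0,L)$ it solves $\bar g_\tau=\frac12\bar g_{xx}+a\bar g_x+a$ with zero initial values. So $\bar g>0$ there, and Hopf's lemma gives $\bar g_x(\tau,L)<0$.

Now consider
$$\chi:=m_x-g=w+xg_x-g .$$
On $(0,L)$ it solves $\chi_\tau=\frac12\chi_{xx}+a\chi_x$, with
$$\chi(0,\cdot)=0,\qquad\chi(\tau,0)=0,\qquad\chi(\tau,L)=L\,\bar g_x(\tau,L)<0 .$$
By the maximum principle and Hopf's lemma, $\limsup_{x\searrow0}\chi(\tau,x)/x<0$. On the other hand, $xg_x-g=o(x)$, because $g(\tau,\cdot)$ is $C^1$ and vanishes at $0$. Hence $w(\tau,x)<0$ for small $x>0$, a contradiction. $\square$

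**Remark 3.9.** In the units of [16], the regular equilibria give the payoffs $\sigma^2\tau$ and $\sigma^2\tau+a^2\tau^2$. The smallest equilibrium payoff is at most $\sigma^4/(2a^2)$, whatever the horizon. This follows from Lemma 3.1(i), by comparison with the stationary law of the inward diffusion. We have not classified the equilibria that are both irregular and time-dependent, nor the equilibria for $n\ge2$.

### 3.2 A more general problem

We now add a running reward and let both rewards depend on the player:
$$J(t,x,\mathbf u):=\mathbb E_{t,x}\Big[\int_t^T\Psi(t,x,s,|X_s^{\mathbf u}-x|)\,ds+\Phi(t,x,|X_T^{\mathbf u}-x|)\Big]. \tag{19}$$

**Theorem 3.10.** Suppose that each $\Phi(t,x,\cdot)$ satisfies Assumption 2.1, and that $\Psi$ is bounded, Borel and non-decreasing in its last variable. Then all three statements of Theorem 3.4 hold for (19).

*Proof.* Fix $(t,x)$. Let $f^x(s,z)$ be the expected reward of the player $(t,x)$ over $[s,T]$ when $\hat{\mathbf u}$ is followed from $(s,z)$, and let $w(t,x)=\nabla f^x(t,x)$. The function $f^x$ has the regularity stated in (c) and solves the same equation with the source term $\Psi$. Since $\Psi$ does not involve the control, (5) and Lemma 2.4 remain valid.

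By (b), $w(t,x)$ is the vector obtained from the terminal reward plus the integral, over $s\in(t,T)$, of the vectors obtained from the rewards $\Psi(t,x,s,\cdot)$ with horizon $s$. For a control (3), the proof of Theorem 3.4 shows that each of these vectors is a non-negative multiple of $\mathbf u^{\lambda,b}(x)$. This gives (i). Statement (ii) follows by applying Theorem 3.4(ii) to each horizon, and the proof of (iii) is unchanged. $\square$
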